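# Optimal Delay for Online Change-Point Detection in Network Data with Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of networks can keep its communities while its connection probabilities fluctuate. We determine, up to constant factors, how many layers are needed before and after a change of communities to detect it online in the multilayer degree-corrected block model. One polynomial-time algorithm attains the optimal order at every level of sparsity, and it controls false alarms over an infinite horizon. Suppose, for example, that a fixed fraction of the $N$ nodes moves between well-separated communities after a long history. Up to logarithms, $\sqrt N$ post-change edges are necessary and sufficient if the new partition stays correlated with the old one. Earlier online guarantees required at least order $N$. If the partitions are uncorrelated, order $N$ is optimal. If the connection probabilities are constant in time, logarithmically many edges suffice in both cases.

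*AMS (2000) subject classification.* Primary 62L10, 62C20; Secondary 62H30.
*Keywords and phrases.* Change-point detection, Community detection, Detection delay, Minimax rate, Sparse networks.

## 1 Introduction

Social, biological and communication networks are often recorded repeatedly on one set of nodes. Their level of activity typically varies from one recording to the next, while the groups that organize this activity last much longer. A monitoring procedure should therefore react when the groups change and ignore the other fluctuations.

Change-point problems for such data come in two forms.

1. *Offline detection* examines a complete sequence. Wang et al. (2021) and Enikeeva and Klopp (2025) give minimax results for piecewise constant edge probabilities. Zhang et al. (2023) allow the probabilities to vary and look for changes in their column space.
2. *Online detection* receives the networks one at a time. It must raise an alarm soon after the change and rarely before it.

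Our starting point is the online problem of Hwang et al. (2022). They consider a multilayer degree-corrected block model with $N$ nodes, degrees of order $d$, and a separate connectivity matrix in each layer. Their main results, Theorems 6 and 9, place the alarm in $[\tau,\tau+\theta+\delta_0]$ with high probability. Here $\tau$ is the change-point, $\theta$ is a window length and $\delta_0$ is unspecified. Theorem 9 assumes $(\theta d)^{1/4}\lambda_B\to\infty$, where $\lambda_B$ is a squared eigenvalue parameter, and Theorem 6 assumes the same for the history. Their Theorem 11 treats a Bethe Hessian detector for a time-constant planted partition whose aggregated degree exceeds $C\log N$.

Stephan and Zhu (2025) and Dong and McKenzie (2026) have since shown that the Bethe Hessian counts communities down to the Kesten–Stigum threshold. This still requires order $N$ edges. Yu et al. (2021) bound the online delay for general low-rank changes, assuming $d\ge\log N$ and constant edge probabilities on each side of the change.

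The closest remaining work concerns non-sequential tests. Gangrade et al. (2018) test whether $s$ nodes have moved between two communities with fixed connection probabilities. When the old partition is known, they show that a signal-to-noise ratio of order $\log(1+N/s^2)$ is necessary and that order $N/s^2$ suffices. Li and Li (2018) and Brahma et al. (2026) test equality of the partitions or subspaces of two networks. The latter find the minimax separation for general subspaces at a fixed level, which reads $d\asymp\sqrt N/s$ in our notation.

*In this paper we find the optimal order of the delay in the model of Hwang et al. (2022).* Let $s$ be the size of the change and $\kappa$ the overlap of the two partitions. Let $\lambda$ be the contrast between communities, $\alpha$ the false alarm level, and $L=\log((\tau+\theta)/\alpha)$. Define

$$\Phi(s,\kappa,L)=\log\Big(1+\frac{\sqrt{NL}}{s}\Big)+\frac Ls+\min\Big\{1,\frac1{\kappa^2}\sqrt{\frac LN}\Big\},\tag{1.1}$$

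$$\Phi_{\rm hom}(s,L)=\log\Big(1+\frac{NL}{s^2}\Big)+\frac Ls.\tag{1.2}$$

Our contributions are the following.

- (a) We give an algorithm that detects the change within $\theta$ layers whenever
$$\max\{\tau-1,\theta\}\,d\lambda^2\gtrsim1\quad\text{and}\quad\min\{\tau-1,\theta\}\,d\lambda^2\gtrsim\Phi .$$
It needs no knowledge of $s,\kappa,\lambda$ or $\theta$. Since $\Phi$ can be as small as $\sqrt{L/N}$, the alarm can come long before the new communities can be recovered.
- (b) When the connectivity matrix is constant in time, we replace $\Phi$ by $\Phi_{\rm hom}$. This holds for any fixed number of communities, with the partitions, degree parameters and connectivity all unknown.
- (c) We prove that these conditions are necessary, up to constants, for every stopping rule.

Section 2 introduces the model and Section 3 the algorithms. Section 4 states the results and compares them with earlier ones. Appendices A and B contain the proofs.

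## 2 Background and Preliminaries

*2.1. Network Sequence Data.* We observe, one at a time, the adjacency matrices $A^{(1)},A^{(2)},\dots$ of simple undirected graphs on $[N]=\{1,\dots,N\}$. A detection rule is a possibly randomized stopping time $\hat\tau$. The value $\hat\tau=\infty$ means that no alarm is raised.

*2.2. Notations.* We write $|x|$ for the Euclidean norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. The $k$-th largest singular value is $\sigma_k(M)$, which is zero if $k$ exceeds the rank. The $i$-th row of $M$ is $M_{i*}$. The submatrix with rows in $I$ is $M[I]$, and $M[I,J]$ also restricts the columns to $J$. The standard basis vectors are $e_a$. The point of $[-b,b]$ nearest to $x$ is $\mathrm{clip}(x;b)$.

*2.3. Data Generative Models.* The *multilayer degree-corrected block model* (MDBM) with $K\ge2$ communities has the following parameters:

- a change-point $\tau\in\{2,3,\dots\}\cup\{\infty\}$;
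- labels $z,\tilde z\in[K]^N$, with membership matrices $Z_0,Z_1$;
- degree parameters $\psi\in(0,1]^N$;
- symmetric $K\times K$ matrices $B^{(t)}$ with entries in $[0,d/N]$, where $0<d\le N$.

Put $\Theta_\ell=\mathrm{Diag}(\psi)Z_\ell$. The variables $A^{(t)}_{ij}$, for $i<j$ and $t\ge1$, are independent Bernoulli variables with

$$\mathbb EA^{(t)}_{ij}=(\Theta_\ell B^{(t)}\Theta_\ell^T)_{ij},\qquad \ell=\mathbf 1\{t\ge\tau\}.\tag{2.1}$$

The model is *homogeneous* if $B^{(t)}$ does not depend on $t$. Random labels are covered by conditioning on them.

**Definition 1.** For $J\subset[N]$, let $n(J)=\Theta_0[J]^T\Theta_1[J]$ be the contingency table of the two partitions on $J$, with node weights $\psi_i^2$. Put
$$s(J)=\min_{\omega}\sum_{a}\sum_{b\ne\omega(a)}n_{ab}(J),$$
where $\omega$ ranges over the permutations of $[K]$. The *size* of the change is $s=s([N])$. Its *overlap* $\kappa\in[0,1]$ is the smallest singular value of $(n_{ab}/\sqrt{n_{a\cdot}n_{\cdot b}})$, where $n=n([N])$ has row sums $n_{a\cdot}$ and column sums $n_{\cdot b}$.

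When $\psi\equiv1$, the size is the number of nodes that move. If also $K=2$, the overlap is the absolute empirical correlation of the two label vectors.

**Definition 2.** For $\tau<\infty$ and $\theta\ge1$, let $W_0=[1,\tau-1]$ and $W_1=[\tau,\tau+\theta-1]$. The *contrast* and the *signal* of $W_\ell$ are
$$\lambda_\ell=\frac{N}{|W_\ell|d}\,\sigma_K\Big(\sum_{t\in W_\ell}B^{(t)}\Big)\le\sqrt K,\qquad \Lambda_\ell=|W_\ell|\,d\,\lambda_\ell^2 .$$

*2.4. Results from Relevant Works.* Besides the classical inequalities of Bernstein, Hoeffding, Weyl and Wedin, we use two concentration results. In both, $C$ is an absolute constant.

**Theorem 1** (Le et al., 2017, Theorem 2.1). *Let $A$ be the adjacency matrix of a graph on $[N]$ with independent edges of probability at most $\mu/N$, where $1\le\mu\le N$. With probability at least $1-1/N$, the following holds for every set of at most $10N/\mu$ vertices. If deleting the edges at these vertices leaves an adjacency matrix $A'$ with maximal degree $\mu'$, then $\|A'-\mathbb EA\|\le C(\sqrt\mu+\sqrt{\mu'})$.*

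The original statement takes $\mu/N$ to be the largest edge probability. Adding a separate pair of vertices with that edge probability gives the form above.

**Theorem 2** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $E$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. If the variances in each row sum to at most $\mu$, then $\mathbb P(\|E\|>C\sqrt\mu+x)\le N e^{-x^2/(Cb^2)}$ for $x\ge0$.*

## 3 Online Change-point Detection Methods

Before the change, all expected adjacency matrices share a $K$-dimensional column space, apart from their diagonals. A change of communities enlarges this space. The same increase in rank underlies the Bethe Hessian detector of Hwang et al. (2022).

We look for it in a *sketch* of bounded dimension, whose noise does not grow with $N$. The sketch must be taken along directions correlated with the change, but the correlation may tend to zero. Testing along directions learned from other data is also used by Gangrade et al. (2018), Wang et al. (2021) and Yu et al. (2021).

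---

**Algorithm 1** Sketch of two windows.

**Input:** Windows $W_0,W_1$; a partition $(J_1,\dots,J_5)$ of $[N]$; $K$; $d$; a level $L_*>0$.
**Output:** Matrices $M_0,M_1$.

1. For $\ell=0,1$, set $A_\ell=\sum_{t\in W_\ell}A^{(t)}$ and $p_\ell=|W_\ell|d/N$.
2. In $A_\ell[J_1,J_2]$, simultaneously set to zero all rows and columns whose sum exceeds $2Np_\ell$. Form the matrix of the $K$ leading right singular vectors. Scale its nonzero rows to unit length and call it $R_\ell$. (Take $R_\ell=0$ if $|J_2|<K$.)
3. Set $X_\ell=A_\ell[J_3\cup J_4\cup J_5,J_2]R_\ell$ and $X=[X_0,X_1]$.
4. Let $\Pi_\ell$ be the orthogonal projection onto the column space of $X_\ell[J_5]$. Let $D_S$ be the diagonal indicator matrix of
$$S=\{i\in J_5:\langle\Pi_0e_i,\Pi_1e_i\rangle<\tfrac12|\Pi_0e_i||\Pi_1e_i|\}.$$
5. Let $U$ and $V$ be orthonormal bases of the column spaces of
$$\big[X[J_5],\ D_SX_1[J_5],\ A_0[J_5,J_3]X[J_3],\ A_1[J_5,J_3]X[J_3]\big]\quad\text{and}\quad X[J_4].$$
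6. Return
$$(M_\ell)_{ab}=p_\ell^{-1/2}\sum_{i\in J_5,\,j\in J_4}\mathrm{clip}\big(U_{ia}V_{jb};\sqrt{p_\ell/L_*}\big)(A_\ell)_{ij}.$$

---

**Algorithm 2** Rank-based change-point detection.

**Input:** $A^{(1)},A^{(2)},\dots$; $K$; $d$; $\alpha\in(0,1)$.
**Output:** The alarm time $\hat\tau$.

1. Assign the nodes independently and uniformly to five *folds*.
2. At each time $t\ge2$, set $L_t=\log(280K^2t^3/\alpha)$ and $h_t=16K\sqrt{L_t}$.
3. For each $\theta\in[t-1]$ and each of the five cyclic shifts of the folds, run Algorithm 1 with $W_0=[1,t-\theta]$, $W_1=[t-\theta+1,t]$ and $L_*=L_t$.
4. Stop and return $\hat\tau=t$ if some run has $\sigma_{K+1}([M_0,M_1])>h_t$.
5. *(Homogeneous version only.)* Also stop if some run has
$$\mathcal D:=\sqrt{\min(p_0,p_1)}\,\big\|M_1/\sqrt{p_1}-M_0/\sqrt{p_0}\big\|>2h_t .$$

---

**Remark 1.** Steps 2 and 3 of Algorithm 1 combine spherical spectral embedding (Lei and Rinaldo, 2015) with a refinement on fresh edges, as in Chin et al. (2015). Step 4 screens for nodes that have moved, which matters for small changes. The last two blocks in Step 5 handle a window too short to be clustered. The clipping, in the spirit of Catoni (2012), gives Gaussian-type deviations at every sparsity.

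**Remark 2.** The main cost at time $t$ is $O(t)$ partial singular value decompositions. Restricting $\theta$ to powers of two lowers this to $O(\log t)$, and the results below then hold for such $\theta$.

## 4 Theoretical Results

*4.1. Assumptions.* The delay bounds use the following conditions, with a fixed $\gamma\in(0,1)$.

(A) The number of communities $K$ is fixed.

(B) Every community of $z$ and of $\tilde z$ has total weight $\sum\psi_i^2\ge\gamma N$.

(C) $\psi_i\ge\gamma$ for all $i$.

All other parameters may depend on $N$ arbitrarily. In particular, $d$ and the contrasts may tend to zero.

*4.2. Theoretical Properties of $\hat\tau$ in Algorithm 2.* For a run of Algorithm 1, define the noiseless sketch by
$$\bar M_\ell=p_\ell^{-1/2}U^T(\mathbb EA_\ell)[J_5,J_4]V,\qquad \bar M=[\bar M_0,\bar M_1].$$

**Lemma 1.** *In every MDBM, with probability at least $1-\alpha$, all runs at all times $t$ satisfy $\|[M_0,M_1]-\bar M\|\le h_t$.*

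This controls false alarms without any of Conditions (A)–(C).

**Theorem 3.** *In every MDBM, including those with $\tau=\infty$, Algorithm 2 satisfies $\mathbb P(\hat\tau<\tau)\le\alpha$. The homogeneous version satisfies the same bound in every homogeneous MDBM.*

Our main result bounds the delay.

**Theorem 4.** *For every $\beta\in(0,1)$ there is $C_0=C_0(K,\gamma,\beta)$ with the following property. Consider an MDBM satisfying (A)–(C), with $N\ge C_0$, $\tau<\infty$ and $s>0$. Let $\theta\ge1$ and $L=\log((\tau+\theta)/\alpha)$. If*
$$\max(\Lambda_0,\Lambda_1)\ge C_0\quad\text{and}\quad\min(\Lambda_0,\Lambda_1)\ge C_0\,\Phi(s,\kappa,L),\tag{4.1}$$
*then Algorithm 2 satisfies*
$$\mathbb P(\tau\le\hat\tau<\tau+\theta)\ge1-\alpha-\beta .$$
*Without (C), the same holds if the first term of (1.1) is replaced by $\sqrt{NL}/s$.*

**Theorem 5.** *In a homogeneous MDBM satisfying (A)–(C), the first assertion of Theorem 4 holds for the homogeneous version of Algorithm 2, with $\Phi_{\rm hom}(s,L)$ in place of $\Phi(s,\kappa,L)$.*

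*4.3. Optimality.* Fix $\gamma\le1/(2K)$. Let $\mathcal C$ be the class of MDBMs that satisfy (A)–(C) and have $T_0<\tau\le T$, size at least $s$, overlap at least $\kappa$, and $\lambda_0,\lambda_1\ge\lambda$. Call a stopping rule *successful* if

- $\mathbb P(\hat\tau<\infty)\le\alpha$ in every MDBM with $\tau=\infty$, and
- $\mathbb P(\tau\le\hat\tau<\tau+\theta)\ge1/2$ in every model of $\mathcal C$.

The rule may know all the parameters that define $\mathcal C$.

**Theorem 6.** *There is $c=c(K)>0$ such that the following holds. Let $N\ge1/c$, $0<\lambda\le1/4$, $0\le\kappa\le1/4$ and $0<\alpha\le1/10$. Let $1\le s\le N/(16K)$, $1\le T_0<T$ and $\theta\ge1$ be integers, and put $k_*=\lceil(T-T_0)/(2\theta)\rceil$. If a successful rule exists, then*

(i) $\theta d\lambda^2\ge c\,\Phi(s,\kappa,\log(k_*/\alpha))$;

(ii) $T_0d\lambda^2\ge c\,\Phi(s,\kappa,\log(1/\alpha))$;

(iii) $\max(T_0,\theta)\,d\lambda^2\ge c$.

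*If both requirements are imposed only on homogeneous models, the same holds with $\Phi_{\rm hom}$.*

**Corollary 1.** *In the setting of Theorem 6, let $N$ be large and $L=\log(T/\alpha)$. Suppose either that $\alpha\le1/(T+\theta)$, or that $T\ge2T_0$ and $\theta\le\min(T_0,\sqrt T)$. Then the conditions*
$$\max(T_0,\theta)\,d\lambda^2\ge C,\qquad\min(T_0,\theta)\,d\lambda^2\ge C\,\Phi(s,\kappa,L)$$
*make Algorithm 2 successful for a large constant $C$. With a small constant $C$, they are necessary for any rule to be successful. The same holds in the homogeneous problem with $\Phi_{\rm hom}$.*

*4.4. Comparison with Earlier Results.* Hwang et al. (2022) consider assortative layers, which we read as $B^{(t)}\succeq0$. Their $\lambda_B$ is the average of $\sigma_K(NB^{(t)}/d)^2$ over a window. The smallest eigenvalue is superadditive and is at most any diagonal entry, so $\lambda_B\le\min(1,\lambda_\ell)$. Their condition $(|W_\ell|d)^{1/4}\lambda_B\to\infty$ therefore implies $\Lambda_\ell\to\infty$.

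Table 1 compares the requirements for a macroscopic change.

**Table 1:** Requirements on the window when $s\asymp N$, $L\le N$ and the history is long enough.

| Result | Connectivity | Requirement |
|---|---|---|
| Hwang et al., Theorem 9 | varying | $(\theta d)^{1/4}\lambda_B\to\infty$ |
| Theorem 4, any $\kappa$ | varying | $\theta d\lambda^2\gtrsim1$ |
| Theorem 4, $\kappa\asymp1$ | varying | $\theta d\lambda^2\gtrsim\sqrt{L/N}$ |
| Hwang et al., Theorem 11 | homogeneous | $\theta d\gtrsim\log N$ and spectral conditions |
| Yu et al., Theorem 1 | homogeneous, $d\ge\log N$ | $\theta d\lambda^2\gtrsim L$ |
| Theorem 5, any $\kappa$ | homogeneous | $\theta d\lambda^2\gtrsim L/N$ |

Since $\theta\ge1$, these gains shorten the delay when single layers carry little signal. Smaller changes show a gain at bounded degree as well. For a planted partition with $s=\sqrt{NL}$, the bound of Yu et al. (2021) requires $\theta d\lambda^2\gtrsim NL/s=\sqrt{NL}$, whereas Theorem 4 requires a constant.

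**Remark 3.** The last term of $\Phi$ has a simple cause. Seen through the old partition, an uncorrelated new partition looks like a period in which the old communities are inactive, and the model allows such periods. The lower bounds for the first two terms use only null models with contrast at least $\lambda$ in every layer.

## 5 Conclusion

We have determined the order of the history and of the delay needed to detect a change of communities online. Time variation in the connectivity has a polynomial cost, and only in its presence does the overlap of the partitions affect the rate.

The constants are not sharp, and we have not studied the algorithm numerically. The algorithm takes $K$ and the bound $d$ as inputs, and the delay bounds keep $K$ fixed across the change. Our signal also vanishes when assortative and disassortative layers cancel. Lei et al. (2024) give evidence of computational barriers in that situation, and its optimal delay is not addressed here.

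## Appendix A: Proofs of the Upper Bounds

The constants $c,C>0$ depend only on $K,\gamma,\beta$. We first choose $\delta>0$ small in terms of them, and then choose $C_0$ large. Constants that also depend on $\delta$ are written $c_\delta$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in the other parameters.

We relabel the new communities so that the identity permutation attains $s$. Then $\|\Theta_1-\Theta_0\|_F^2=2s$. Put $G=[\Theta_0,\Theta_1]$.

### A.1. Proofs of Lemma 1 and Theorem 3

Fix a run. Given the folds, $U$ and $V$ are independent of the edges between $J_5$ and $J_4$, so we condition on them too. Fix an entry of $M_\ell$. Its weights $w_{ij}=U_{ia}V_{jb}$ satisfy $\sum w_{ij}^2=1$.

Let $v=\sqrt{p_\ell/L_t}$. We have $|w-\mathrm{clip}(w;v)|\le w^2/(4v)$ and $\mathbb E(A_\ell)_{ij}\le p_\ell$. Hence clipping changes the mean of the weighted sum by at most $p_\ell/(4v)$. The clipped sum has variance at most $p_\ell$, and its independent summands, indexed by pairs and layers, are bounded by $v$. By Bernstein's inequality, the total error is at most
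$$\sqrt{2p_\ell L_t}+\tfrac23vL_t+\frac{p_\ell}{4v}\le3\sqrt{p_\ell L_t}$$
with probability at least $1-2e^{-L_t}$.

There are at most $7K\cdot4K$ entries, so the Frobenius error of the sketch is at most $3\sqrt{28}K\sqrt{L_t}\le h_t$. The total failure probability is at most $\sum_{t\ge2}5t\cdot56K^2e^{-L_t}\le\alpha$. This proves Lemma 1.

For $t<\tau$, both $\bar M_0$ and $\bar M_1$ have the left factor $U^T\Theta_0[J_5]$, so $\bar M$ has rank at most $K$. In a homogeneous model we also have $\bar M_0/\sqrt{p_0}=\bar M_1/\sqrt{p_1}$. On the event of Lemma 1, neither stopping condition can then hold. This proves Theorem 3. ∎

### A.2. The Folds

**Lemma 2.** *Assume (A), (B) and $s>0$. With probability $1-o(1)$:*

(a) *every fold $J$ has $\sigma_K(\Theta_\ell[J])^2\ge\gamma N/6$ for $\ell=0,1$;*

(b) *if $\kappa\ge N^{-1/4}$, every fold has $\sigma_K(n(J))\ge\gamma\kappa N/6$;*

(c) *some fold $I$ has $s(I)\ge s/6$ and $\sigma_{K+1}(G[I])^2\ge cs$.*

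*Proof.* By Hoeffding's inequality, with probability $1-o(1)$ all entries of all the matrices $n(J)-n/5$ are at most $\sqrt{N\log N}$ in absolute value. This gives (a). It also gives (b), because $\sigma_K(n)\ge\gamma\kappa N$.

If $s\ge N^{2/3}$, the same estimate gives $s(J)\ge s/6$ for every fold. If $s<N^{2/3}$, each diagonal entry of $n(J)$ is at least $\gamma N/6-s>s$. The identity permutation then attains every $s(J)$, so $\sum_Js(J)=s$. In both cases some fold $I$ has $s(I)\ge s/6$.

Form a bipartite graph on two copies of $[K]$ by joining $a$ to $b$ when $n_{ab}(I)\ge\gamma s(I)/(6K^2)$. By (a), it has no isolated vertex. It is not a perfect matching, since the remaining cells have total weight less than $s(I)$. It therefore has at most $K-1$ components. The vectors $(e_a,e_b)\in\mathbb R^{2K}$ of its edges thus span a space of dimension at least $2K-(K-1)$. Now
$$G[I]^TG[I]=\sum_{a,b}n_{ab}(I)\,(e_a,e_b)(e_a,e_b)^T,$$
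and only finitely many graphs are possible. Hence the $(K+1)$-th eigenvalue is at least $cs(I)$. ∎

From now on we fix folds as in Lemma 2. We study the run at time $t=\tau+\theta-1$ with the windows of Definition 2 and with $J_5=I$. For this run $h_t^2\le CL$. Write
$$B_\ell=\sum_{u\in W_\ell}B^{(u)},\qquad \Lambda=\min(\Lambda_0,\Lambda_1).$$
Then $\sigma_K(B_\ell)=\lambda_\ell p_\ell$ and $\Lambda_\ell=Np_\ell\lambda_\ell^2$.

### A.3. The Embeddings

**Lemma 3.** *If $\Lambda_\ell\ge C$, then $\sigma_K(\Theta_\ell[J_2]^TR_\ell)\ge\gamma N/12$ with probability $1-o(1)$.*

*Proof.* Put $p=p_\ell$ and $\mu=Np\ge\Lambda_\ell/K\ge1$. Let $Y=A_\ell[J_1,J_2]$, and let $Y'$ be its trimmed version. We first show that, with probability $1-o(1)$,
$$\|Y'-\mathbb EY\|\le C\sqrt\mu.\tag{A.1}$$
We view rectangular blocks as off-diagonal blocks of symmetric $N\times N$ matrices. Each row or column is trimmed with probability at most $e^{-\mu/3}\le2/\mu$.

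Suppose $\mu<\sqrt N$. By Chebyshev's inequality, with probability $1-o(1)$ at most $5N/\mu$ rows and $5N/\mu$ columns are trimmed. Also $\mathbb P(Y_{ij}\ge k)\le p^k$. Thus, with probability $1-o(1)$, $Y$ is the sum of the four Bernoulli matrices $(\mathbf 1\{Y_{ij}\ge k\})$, $1\le k\le4$. The sum of their means differs from $\mathbb EY$ by at most $2Np^5$ in norm. Applying Theorem 1 to each of them gives (A.1).

Suppose $\mu\ge\sqrt N$. With probability $1-o(1)$ nothing is trimmed. For $b=C(\sqrt{p\log N}+\log N)$, Bernstein's inequality gives $\mathbb P(|Y_{ij}-\mathbb EY_{ij}|>b)\le N^{-4}$. Replace by zero the centered entries that exceed $b$ in absolute value. With probability $1-o(1)$ this changes no entry, and it moves each mean by at most $\sqrt p/N^2$. Since $\mu/b^2\gg\log N$, Theorem 2 applied after recentering gives (A.1).

The matrix $\mathbb EY$ has rank $K$ and $\sigma_K(\mathbb EY)\ge\gamma\lambda_\ell\mu/6$. Let $Q$ be $\Theta_\ell[J_2]$ with normalized columns, and let $\hat Q$ contain the singular vectors of Step 2. Wedin's theorem gives an orthogonal matrix $O$ with $\|\hat Q-QO\|_F\le C/\sqrt{\Lambda_\ell}$.

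Row $j$ of $QO$ has length at least $\psi_j/\sqrt N$ and direction $(Z_\ell O)_{j*}$. We use the inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$, with $x/|x|=0$ for $x=0$. It gives
$$\|\Theta_\ell[J_2]^T(R_\ell-Z_\ell[J_2]O)\|\le2\sqrt N\sum_j|(\hat Q-QO)_{j*}|\le CN/\sqrt{\Lambda_\ell}.$$
Finally, $\Theta_\ell[J_2]^TZ_\ell[J_2]$ is diagonal with entries at least $\gamma N/6$. ∎

**Lemma 4.** *Let $J',J$ be disjoint sets of nodes and let $\Lambda_\ell>0$. Let $R$ be a fixed $|J|\times K$ matrix with $\|R\|_F\le2\sqrt N$ and $\sigma_K(\Theta_\ell[J]^TR)\ge\varrho N>0$. Then $A_\ell[J',J]R$ equals $\Theta_\ell[J']+E$ times an invertible matrix, where $E$ has independent centered rows and*
$$\mathbb E|E_{i*}|^2\le4/(\varrho^2\Lambda_\ell).\tag{A.2}$$
*If also $\varrho=\gamma/12$ and the rows of $R$ have length at most one, then*
$$\mathbb P(|E_{i*}|>x)\le2Ke^{-c\Lambda_\ell\min(x,x^2)}.\tag{A.3}$$

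*Proof.* Take $E=(A_\ell-\mathbb EA_\ell)[J',J]\,R\,(B_\ell\Theta_\ell[J]^TR)^{-1}$. The inverse has norm at most $1/(\lambda_\ell p_\ell\varrho N)$, and the entries of $A_\ell$ have variance at most $p_\ell$. This gives (A.2).

Under the extra assumptions, each entry of $E$ is a sum of independent centered terms bounded by $1/(\lambda_\ell p_\ell\varrho N)\le C/\Lambda_\ell$. Its variance is at most $C/\Lambda_\ell$. Bernstein's inequality gives (A.3). ∎

Call $W_\ell$ *strong* if $\Lambda_\ell\ge C_0/2$. By (4.1), at least one window is strong. For each strong window, Lemmas 3 and 4 show that $X_\ell$ equals $\hat\Theta_\ell=\Theta_\ell+E_\ell$ times an invertible matrix, on the rows $J_3\cup J_4\cup J_5$.

The rows of $G$ have length at most $\sqrt2$. By (A.2), both $\|E_\ell[J]\|_F^2$ and $\|G[J]^TE_\ell[J]\|_F^2$ have mean at most $CN/C_0$. Hence, with probability at least $1-\beta/4$, every strong window satisfies
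$$\|E_\ell[J]\|_F\le\delta\sqrt N,\qquad\|G[J]^TE_\ell[J]\|_F\le\delta\sqrt N\qquad(J=J_3,J_4,J_5).\tag{A.4}$$
For large $C_0$, the events of Lemmas 2 and 3 and (A.4) hold together with probability at least $1-\beta/2$.

### A.4. Proof of Theorem 4

By Lemma 1 and the proof of Theorem 3, it suffices to show that $\sigma_{K+1}(\bar M)>2h_t$ with probability at least $1-\beta$. We will prove
$$\sigma_{K+1}(\bar M)^2\ge c_\delta C_0L,\tag{A.5}$$
which is enough for large $C_0$.

*Step 1: the column directions.* Put $\rho=1$ if both windows are strong, and $\rho=\kappa$ otherwise. In the second case (4.1) forces $\Phi<1/2$, so
$$\kappa\ge N^{-1/4},\qquad L\le N,\qquad\kappa^2\Lambda\ge C_0\sqrt{L/N}.\tag{A.6}$$

For each $\ell$, let $\ell'=\ell$ if $W_\ell$ is strong, and $\ell'=1-\ell$ otherwise. Lemma 2(a), (b) and (A.4) give, for $J=J_3,J_4$,
$$\|\hat\Theta_{\ell'}[J]\|_F\le2\sqrt N,\qquad\sigma_K(\Theta_\ell[J]^T\hat\Theta_{\ell'}[J])\ge\gamma\rho N/7.\tag{A.7}$$
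The columns of $\hat\Theta_{\ell'}[J_4]$ lie in the span of $V$. Therefore $\sigma_K(\Theta_\ell[J_4]^TV)\ge c\rho\sqrt N$.

Now $\bar M$ is the product of $U^TG[I]$ and the block diagonal matrix with blocks $p_\ell^{-1/2}B_\ell\Theta_\ell[J_4]^TV$. With $\Gamma=\rho^2\Lambda$, it follows that
$$\sigma_{K+1}(\bar M)^2\ge c\,\Gamma\,\sigma_{K+1}(U^TG[I])^2.\tag{A.8}$$
To bound the last factor, we use $|U^Tx|\ge|\langle x,y\rangle|/|y|$ for nonzero $y$ in the span of $U$.

*Step 2: large changes.* Suppose that $s\ge\min(\sqrt{NL},\delta^2N)$, or that we are proving the version without (C). We claim that
$$s\Gamma\ge c_\delta C_0(\sqrt{NL}+L).\tag{A.9}$$
First consider (A.9) with $\Lambda$ in place of $\Gamma$. It is immediate from (4.1) in the version without (C), and also when $L>N$. In the remaining case $x=\sqrt{NL}/s\le\delta^{-2}$, and we use $\log(1+x)\ge c_\delta x$.

This proves (A.9) unless $\rho=\kappa<\gamma/2$. To treat that case, note that
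$$\kappa\ge\sigma_K(\Theta_0^T\Theta_1)/N\ge\gamma-\sqrt{2s/N}.$$
So $\kappa<\gamma/2$ implies $s\ge\gamma^2N/8$, and (A.9) follows from (A.6).

Condition on $X$, which is independent of the edges between $I$ and $J_3$. Apply Lemma 4 to $A_\ell[I,J_3]\hat\Theta_{\ell'}[J_3]$ for $\ell=0,1$, using (A.7). The span of $U$ then contains the columns of $G[I]+F$, where $F$ has independent centered rows and $\mathbb E|F_{i*}|^2\le C/\Gamma$.

Let $\Pi$ be the projection onto the column space of $G[I]$. Then $\mathbb E\|\Pi F\|_F^2=\sum_i\Pi_{ii}\mathbb E|F_{i*}|^2\le C/\Gamma$. By Markov's inequality, with probability at least $1-\beta/2$,
$$\|F\|^2\le CN/\Gamma,\qquad\|\Pi F\|^2\le C/\Gamma.$$

Let $w$ be a unit vector in the span of the $K+1$ leading right singular vectors of $G[I]$, and put $x=G[I]w$. Lemma 2(c) gives $|x|^2\ge cs$. By (A.9), $|\Pi Fw|\le|x|/2$ for large $C_0$. Taking $y=x+Fw$, we obtain
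$$|U^Tx|\ge\frac{|x|^2/2}{|x|+C\sqrt{N/\Gamma}}.$$
Thus $\sigma_{K+1}(U^TG[I])^2\ge c\min(s,s^2\Gamma/N)$. By (A.8),
$$\sigma_{K+1}(\bar M)^2\ge c\min\{s\Gamma,(s\Gamma)^2/N\},$$
and (A.9) gives (A.5).

*Step 3: screening for small changes.* It remains to treat $s<\min(\sqrt{NL},\delta^2N)$ under (C). Here $\Lambda\ge C_0\log2$, so both windows are strong and $\Gamma=\Lambda$. In this step and the next, all matrices are restricted to the rows in $I$.

Let $\mathcal M=\{i\in I:z_i\ne\tilde z_i\}$ and $m=|\mathcal M|$. Then $s/6\le m\le s/\gamma^2$. Put $r_i=|(E_0)_{i*}|+|(E_1)_{i*}|$, and call $i$ *bad* if $r_i>\delta$.

By (A.3) and the Cauchy–Schwarz inequality, $\mathbb E[(1+r_i)^2\mathbf 1\{r_i>\delta\}]\le Ce^{-c\delta^2\Lambda}$, given $R_0$ and $R_1$. Markov's inequality then gives, with probability at least $1-\beta/2$,
$$\sum_{i\text{ bad}}(1+r_i)^2\le\epsilon N,\qquad\sum_{i\in\mathcal M\text{ bad}}(1+r_i)^2\le\epsilon m,\tag{A.10}$$
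where $\epsilon=Ce^{-c\delta^2\Lambda}$. Since $\Lambda\ge C_0\log(1+\sqrt{NL}/s)$, a large $C_0$ ensures
$$\epsilon\le\delta,\qquad\epsilon\le s^2/(NL).\tag{A.11}$$

We claim that a node which is not bad lies in $S$ exactly when it lies in $\mathcal M$. Let $f(Y)=Y(Y^TY)^{-1}$, so that
$$\sqrt N\,\Pi_\ell e_i=f(\hat\Theta_\ell/\sqrt N)\,(\hat\Theta_\ell)_{i*}^T.$$
The singular values of $\Theta_0/\sqrt N$ lie in $[\sqrt{\gamma/6},1]$. Also $\|\hat\Theta_\ell-\Theta_0\|\le\delta\sqrt N+\sqrt{2s}\le3\delta\sqrt N$. Hence $\|f(\hat\Theta_\ell/\sqrt N)-f(\Theta_0/\sqrt N)\|\le C\delta$.

If $i$ is not bad, $\sqrt N\Pi_0e_i$ and $\sqrt N\Pi_1e_i$ are therefore within $C\delta$ of
$$\psi_if(\Theta_0/\sqrt N)e_{z_i}\quad\text{and}\quad\psi_if(\Theta_0/\sqrt N)e_{\tilde z_i},$$
respectively. These two vectors have length at least $\gamma$. They are equal if $i\notin\mathcal M$ and orthogonal if $i\in\mathcal M$. The claim follows for small $\delta$.

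*Step 4: the rank for small changes.* Choose a label $b$ such that at least $m/K$ nodes of $\mathcal M$ have $\tilde z_i=b$. Put
$$g=(\Theta_1-\Theta_0)e_b,\qquad u=D_S\hat\Theta_1e_b,\qquad\nu^2=m+\epsilon N\le C\delta N.$$
The vector $g$ is supported on $\mathcal M$ and has entries in $[-1,1]$. The vector $u$ lies in the span of $U$. By the claim and (A.10), $|S|\le\nu^2$ and $|u|\le2\nu$.

For $i\in\mathcal M$, the product $u_ig_i$ falls short of $\psi_i^2\mathbf 1\{\tilde z_i=b\}$ by at most $\delta$ if $i$ is not bad, and by at most $1+r_i$ otherwise. Hence
$$\langle u,g\rangle\ge(\gamma^2/K-2\delta)m\ge cm.$$

Consider $x=\Theta_0w+ag$, with $w\in\mathbb R^K$ and $a\in\mathbb R$. Taking $y=u$, which is supported on $S$, gives
$$|U^Tx|\ge c|a|m/\nu-\nu|w|.$$

Next take $y=\hat\Theta_0w$. By (A.4), $|y|\le2\sqrt N|w|$ and $\langle y,\Theta_0w\rangle\ge cN|w|^2$. By (A.10), $|\langle y,g\rangle|\le|w|\sum_{i\in\mathcal M}(1+r_i)\le3m|w|$. Therefore
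$$|U^Tx|\ge c\sqrt N|w|-2|a|m/\sqrt N.$$

Add the two bounds. Since $m\le\nu^2\le C\delta N$ and $\delta$ is small, we get $|U^Tx|\ge c(m/\nu)(|w|+|a|)$.

The vector $x$ is the image under $G$ of $(w-ae_b,\,ae_b)$. These coefficient vectors form a space of dimension $K+1$ and have norm at most $2(|w|+|a|)$. Consequently, by (A.11),
$$\sigma_{K+1}(U^TG)^2\ge cm^2/\nu^2\ge c\min\{s,s^2/(\epsilon N)\}\ge c\min(s,L).$$
Finally, $s\Lambda\ge C_0L$ and $\Lambda\ge C_0/2$, so (A.8) gives (A.5). ∎

### A.5. Proof of Theorem 5

We always have $\Phi\le\Phi_{\rm hom}+2$. If $\Phi_{\rm hom}\ge1/2$, then $\Phi\le5\Phi_{\rm hom}$, and Section A.4 applies after enlarging $C_0$. Otherwise
$$s\ge\sqrt N,\qquad\Lambda\ge C_0NL/(2s^2).$$
Let $B$ be the common connectivity matrix. The argument below is symmetric in the two windows, so assume that $W_0$ is strong.

For a fold $J$, the matrix $P_J=(\Theta_0[J]^T\Theta_0[J])^{-1}n(J)$ is stochastic, so $|\det P_J|\le1$. We claim that
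$$|\det P_I|\le1-s(I)/(5N).\tag{A.12}$$
Write $|\det P_I|=1-x$. We may assume $x<1/5$. By Hadamard's inequality, each row has length at least $1-x$. Each row therefore has an entry of size at least $(1-x)^2\ge1-2x$. If two of these entries were in the same column, the two rows would differ by at most $4x$ in norm. This would give $|\det P_I|\le4x<1-x$, a contradiction. So the entries define a permutation, and $s(I)\le2xN$. This proves (A.12).

For $J=I$ and $J=J_4$, put
$$H_J=\hat\Theta_0[J]^T\Theta_0[J],\qquad\hat P_J=H_J^{-1}\hat\Theta_0[J]^T\Theta_1[J].$$
By (A.4), $\sigma_K(H_J)\ge cN$ and $\|\hat P_J-P_J\|\le C\delta/\sqrt N$. Since $s\ge\sqrt N$ and $\delta$ is small,
$$|\det(B^{-1}\hat P_IB\hat P_{J_4}^T)|=|\det\hat P_I||\det\hat P_{J_4}|\le1-s/(60N).$$
A $K\times K$ matrix within distance $x$ of the identity has absolute determinant at least $1-Kx$. It follows that $\|\hat P_IB\hat P_{J_4}^T-B\|\ge c\sigma_K(B)s/N$.

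Let $\Delta=(\Theta_1B\Theta_1^T-\Theta_0B\Theta_0^T)[I,J_4]$. Then
$$\hat\Theta_0[I]^T\Delta\,\hat\Theta_0[J_4]=H_I(\hat P_IB\hat P_{J_4}^T-B)H_{J_4}^T.$$
The matrices $\hat\Theta_0[I]$ and $\hat\Theta_0[J_4]$ have norm at most $2\sqrt N$, and their columns lie in the spans of $U$ and $V$. Hence $\|U^T\Delta V\|\ge c\sigma_K(B)s$.

The value of $\mathcal D$ on the noiseless sketch is therefore
$$\sqrt{\min(p_0,p_1)}\,\frac Nd\,\|U^T\Delta V\|\ge cs\sqrt{\Lambda/N}\ge c\sqrt{C_0L}>4h_t.$$
On the event of Lemma 1, the observed $\mathcal D$ differs from this value by at most $2h_t$. The algorithm thus stops by time $t$, and not before $\tau$. ∎

## Appendix B: Proofs of the Lower Bounds

Constants now depend only on $K$. We use the second moment method, with disjoint windows as in Lai (1998). Section B.2 follows the approach of Gangrade et al. (2018), and Section B.4 is a version of the calculation of Mossel et al. (2015). Section B.3 exploits the freedom in $B^{(t)}$.

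### B.1. Reduction to a Second Moment

Take $\psi\equiv1$, $q=d/(2N)$ and $\eta=2\lambda$. For $r\in[0,1]$, define
$$B(r)=q(1-\eta)\mathbf 1\mathbf 1^T+2q\eta I_K-q\eta(1-r^2)(e_1-e_2)(e_1-e_2)^T.$$
Its entries lie in $[q/2,3q/2]$, and $B(r)\succeq2r^2\lambda(d/N)I_K$.

Let $z$ have community sizes that differ by at most one. Let $H$ be the union of communities 1 and 2, and encode their labels by $x\in\{\pm1\}^H$. Under $B(r)$, a pair in $H$ has edge probability $q(1+\eta r^2x_ix_j)$. No other edge probability depends on $x$ or $r$.

Given $\xi\in\{\pm1\}^H$, let $z^\xi$ be the labeling with signs $x_i\xi_i$ on $H$. The overlap of $z$ and $z^\xi$ is the absolute empirical correlation of the two sign vectors. Call a prior on $\xi$ *admissible* if, with probability at least $0.9$, the pair $(z,z^\xi)$ satisfies (B) and has size at least $s$ and overlap at least $\kappa$. Fix such a prior and a value of $r$.

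*Construction for (i).* Consider the $k_*$ windows of length $\theta$ that start at $T_0+1+2k\theta$, for $0\le k<k_*$. The null model $\mathbb P_0$ has labels $z$ throughout. It uses $B(r)$ on these windows and $B(1)$ elsewhere. One of the windows, call it $W$, has $\mathbb P_0(\hat\tau\in W)\le\alpha/k_*$.

The alternative agrees with $\mathbb P_0$ before $W$. From the start of $W$ on, it uses $z^\xi$ and $B(1)$. At least half of the earlier layers use $B(1)$, so both contrasts are at least $\lambda$. Put $L=\log(k_*/\alpha)$.

*Construction for (ii).* Let $W=[1,T_0]$, $\tau=T_0+1$ and $L=\log(1/\alpha)$. The null uses $z$ throughout, with $B(r)$ on $W$ and $B(1)$ afterwards. The alternative uses $B(1)$ throughout, with $z^\xi$ on $W$ and $z$ afterwards.

In both constructions, the event $\{\tau\le\hat\tau<\tau+\theta\}$, with $\tau$ the change-point of the alternative, has null probability at most $e^{-L}$. Under the mixture of alternatives it has probability at least $0.45$. Let $\chi$ be the null second moment of the likelihood ratio of the mixture, for the layers before $\tau+\theta$. The Cauchy–Schwarz inequality gives $\chi\ge e^L/5$. Since $L\ge\log10$,
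$$\log\chi\ge L/4.\tag{B.1}$$

Put $\Lambda=|W|d\lambda^2$, and let $\xi'$ be an independent copy of $\xi$. The two laws differ only on $W$. For Bernoulli parameters $p_0,p,p'$, the product of the two likelihood ratios has null mean $1+(p-p_0)(p'-p_0)/(p_0(1-p_0))$. Here $p_0(1-p_0)\ge q/8$, so
$$\chi\le\mathbb E\exp\Big(\sum_{i<j}a_{ij}(\xi_i\xi_j-r^2)(\xi_i'\xi_j'-r^2)\Big),\qquad0\le a_{ij}\le\frac{16\Lambda}N.\tag{B.2}$$
The sum is over pairs in $H$, and $a_{ij}$ depends only on $x_ix_j$.

To prove (i) and (ii), it suffices to bound $\Lambda$ below by a constant multiple of each term of $\Phi$.

### B.2. Moving Exactly $s$ Nodes

Take $r=1$, so that all models are homogeneous. Let $\xi$ flip a uniformly random set $\mathcal S$ of $s$ nodes of community 1, whose size we denote by $N_1$. This prior is admissible because $s\le N/(16K)$.

Let $\mathcal S'$ correspond to $\xi'$. A pair contributes to (B.2) only if it meets both sets, and there are at most $N|\mathcal S\cap\mathcal S'|+s^2$ such pairs. Therefore
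$$\chi\le\mathbb E\exp\big(64\Lambda(|\mathcal S\cap\mathcal S'|+s^2/N)\big).$$
This gives $\log\chi\le128\Lambda s$.

The moment generating function of $|\mathcal S\cap\mathcal S'|$ is at most that of a $\mathrm{Bin}(s,s/N_1)$ variable (Hoeffding, 1963). So we also have $\log\chi\le C(s^2/N)(e^{64\Lambda}-1)$. By (B.1) and the concavity of the logarithm,
$$\Lambda\ge cL/s,\qquad\Lambda\ge c\log(1+NL/s^2).$$
This proves (i) and (ii) for $\Phi_{\rm hom}$. It also gives the second term of $\Phi$, and the first term when $s\le\sqrt{NL}$.

### B.3. Matching the Mean

Let the $\xi_i$ be independent with $\mathbb P(\xi_i=-1)=\pi\le1/2$, and take $r=1-2\pi$. The null model then has the same expected adjacency matrices as the mixture.

Put $\zeta_i=\xi_i-r$, $\zeta_i'=\xi_i'-r$ and $g_i=\zeta_i\zeta_i'$. These variables are centered and bounded by 4, and $\mathbb Eg_i^2\le16\pi^2$. The exponent in (B.2) equals
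$$\sum_i\Big(r^2\sum_{j\ne i}a_{ij}\Big)g_i+\sum_{i\ne j}a_{ij}\Big(r^2\zeta_i\zeta_j'+rg_i(\zeta_j+\zeta_j')+\tfrac12g_ig_j\Big).\tag{B.3}$$

Write $a_{ij}=a'+a''x_ix_j$, where $|a'|,|a''|\le16\Lambda/N$. For $f,f'\in\{\zeta,\zeta',g\}$,
$$\sum_{i\ne j}a_{ij}f_if_j'=a'\sum_if_i\sum_jf'_j+a''\sum_ix_if_i\sum_jx_jf'_j-(a'+a'')\sum_if_if_i'.$$
The second sum in (B.3) is therefore at most $C\Lambda(1+\sum_{k=1}^6\Sigma_k^2/N)$. Here the $\Sigma_k$ are the six sums $\sum_if_i$ and $\sum_ix_if_i$. By Hoeffding's inequality, $\mathbb E\exp(v\Sigma_k^2/N)\le e^{Cv}$ for $0\le v\le c$.

The first sum in (B.3) has independent centered terms, with coefficients at most $16\Lambda r^2$. For it we use $\mathbb Ee^Y\le\exp(\mathbb EY^2)$, valid for centered $Y$ with $|Y|\le1$. Hölder's inequality with seven factors now gives, for $\Lambda$ below a small constant,
$$\log\chi\le C\Lambda+CN\Lambda^2r^4\pi^2.$$
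Whenever the prior is admissible, (B.1) thus implies
$$\Lambda\ge c\min\Big\{1,\frac1{r^2\pi}\sqrt{\frac LN}\Big\}.\tag{B.4}$$

Under this prior, communities 1 and 2 have sizes $N/K+O_P(\sqrt N)$, and the overlap is $r+O_P(N^{-1/2})$. We apply (B.4) twice.

- If $s>\sqrt{NL}$, take $\pi=2s/|H|$. Then $r\ge3/4$, and the size is at least $s$ with probability $1-o(1)$. The prior is admissible, and (B.4) gives $\Lambda\ge c\sqrt{NL}/s$. This completes the first term of $\Phi$.
- For any $s$, take $r=\max(2\kappa,N^{-1/4})\le1/2$. With probability $1-o(1)$, the overlap is at least $r/2\ge\kappa$, and all four cells of the table on $H$ exceed $N/(5K)\ge s$. The prior is admissible, and (B.4) gives $\Lambda\ge c\min\{1,\kappa^{-2}\sqrt{L/N}\}$.

This proves (i) and (ii).

### B.4. Proof of (iii)

Let the null use $B(0)$ in every layer, so that its law does not depend on $x$. Under the alternative, use $B(1)$ throughout and draw $x$ uniformly from $\{\pm1\}^H$. At $\tau=T_0+1$, flip a fixed set of $s$ nodes of $H$. Both models are homogeneous, and the alternative lies in $\mathcal C$ with probability $1-o(1)$. As in Section B.1, $\chi\ge1/(5\alpha)\ge2$.

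Put $\Lambda=(T_0+\theta)d\lambda^2$, and let $x'$ be an independent copy of $x$. The fixed flip cancels in the product $x_ix_jx_i'x_j'$. For $\Lambda<1/16$, the calculation behind (B.2) therefore gives
$$\chi\le\mathbb E\exp\Big(\frac{8\Lambda}N\Big(\sum_{i\in H}x_ix_i'\Big)^2\Big)\le(1-16\Lambda)^{-1/2}.$$
Hence $\Lambda\ge3/64$. This completes the proof of Theorem 6. ∎

### B.5. Proof of Corollary 1

Both rates are nonincreasing in $s$ and $\kappa$ and nondecreasing in $L$. Multiplying $L$ by $C\ge1$ multiplies them by at most $C$. In either case of the corollary, $\log((T+\theta)/\alpha)\le2L$. Sufficiency follows from Theorems 3–5 with $\beta=1/4$.

For necessity, the condition on $\max(T_0,\theta)$ is Theorem 6(iii). If $\alpha\le1/(T+\theta)$, then $\log(1/\alpha)\ge L/2$, and parts (i) and (ii) give the other condition. In the second case $\min(T_0,\theta)=\theta$ and $k_*\ge\sqrt T/4$. Then $\log(k_*/\alpha)\ge L/3$, and part (i) applies. ∎
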